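# The harmonic limit of empirical knowledge (A study in the learnability of the constants of Nature)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a passive observer, using an instrument of fixed precision, can acquire reproducible knowledge of a possibly non-computable world. Let $T$ be computable and strictly increasing. A function $\psi$ can be predicted algorithmically up to $T(s)$, from a fixed positive fraction of the stretches of $s$ observations of some world, if and only if $\sum K(\psi[T(s)])/s^2$ converges, where $K$ is Kolmogorov complexity. Likewise, for non-decreasing $D$, one can learn $D(s)$ digits of a constant from $s$ stationary observations, with probability bounded below and for a set of values of positive measure, only if $\sum D(s)/s^2$ converges. Both limits are attained by purpose-built smooth Hamiltonian systems, for almost every initial state and under small bounded errors of observation. Finally, for maps with bounded first and second derivatives and an invariant probability measure, the same series limits the digits that orbit determination gains over the precision of the instrument, however high that precision is.

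**Keywords:** Algorithmic scientific inference, Hamiltonian systems, Kolmogorov complexity, orbit determination, predictive scientists, uniformity of Nature.

## 1 Introduction

### 1.1 Motivation

Costa [6] proposed that a non-computable phenomenon may still obey a law, provided that the law is only asked to work on a timescale $\pi$. His scientist predicts $t$ values of a function after reading $\pi(t)$ of them, together with $\pi(t)$ bits of an advice sequence. The theory leaves open where the advice comes from. If science is empirical, then the advice must itself be read from Nature.

Imagine a scientist 'Gauss' who watches a satellite, writes down its position to a fixed number of digits, and announces ever more digits of a constant in the equations of motion. The constant may be non-computable, and its digits are then genuine advice. They count as a scientific result because colleagues who start watching on other nights can find the same digits. We ask how many digits can be established in this way from $s$ observations.

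Very different answers have been suggested. Beggs, Costa and Tucker [3] found idealised experiments in which the time of measurement is exponential in the number of digits, and conjectured that this cost is general. Wisdom [19] suggested that the observation of a chaotic motion determines its parameters with exponentially decreasing uncertainty. The first view allows about $\log s$ digits, and the second allows a number proportional to $s$. Spoto and Milani [16] found only polynomial decay of the uncertainty in numerical experiments. Marò and Bonanno [14] proved, for hyperbolic maps, that the decay ceases to be exponential once a parameter is included (see also [4]). For stationary processes, universal coding [8] shows that the average information gained is $o(s)$.

In this article, we find the exact boundary. It is given by the convergence of a series: $s/(\log s)^{1+\epsilon}$ digits can be learned from a suitable mechanical system, whereas $s/\log s$ digits of a typical constant cannot be learned from any stationary process. The same series characterises the individual functions that can be predicted without advice.

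### 1.2 Notation

Logarithms are in base 2, and $\mathbb T=\mathbb R/\mathbb Z$. For $\psi:\mathbb N\to\mathbb N$, we write $\psi[t]=(\psi(0),\dots,\psi(t-1))$. A programme *predicts* $\psi[t]$ if it returns $\psi(i)$ on every input $i<t$. By $K$ we denote prefix Kolmogorov complexity.

A *timescale* is a computable non-decreasing surjection $\pi:\mathbb N\to\mathbb N$. Its *horizon* is the computable function $T_\pi(s)=\max\{t:\pi(t)\le s\}$. Every computable strictly increasing function is a horizon.

A *rate* is a non-decreasing function $D:\mathbb N\to\mathbb N$. It is *admissible* if

$$\sum_{s\ge1}\frac{D(s)}{s^2}<\infty,\qquad\text{or equivalently}\qquad\sum_{k\ge0}\frac{D(2^k)}{2^k}<\infty .$$

If the $n$th digit is due after $s_n$ observations, admissibility says that $\sum 1/s_n$ converges. We call this condition the *harmonic limit*.

### 1.3 Claims

Informally, $EMP_\pi$ is the class of functions $\psi$ such that, in some world, a computable scientist predicts $\psi[t]$ from a fixed positive fraction of all stretches of $\pi(t)$ observations. The world need not be computable or random (see Definition 2.4).

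**THEOREM 1.1 (Prediction without advice)**
For every timescale $\pi$ and every $\psi:\mathbb N\to\mathbb N$, the following are equivalent.

(a) $\psi\in EMP_\pi$.

(b) $\sum_{s\ge1}K(\psi[T_\pi(s)])/s^2<\infty$.

(c) There is a $C^\infty$ Hamiltonian system with three degrees of freedom, with a compact regular energy surface on which the following holds for almost every initial state. For all large $t$, a scientist predicts $\psi[t]$ from the first $\pi(t)$ readings of an instrument of fixed precision.

In (c), the same manifold, instrument and polynomial-time scientist serve for all $\psi$ and $\pi$.

**THEOREM 1.2 (Learning a constant)**
Let $D$ be a rate.

(a) Suppose that $D$ is not admissible. Let $(\mu_\theta)_{\theta\in[0,1]}$ be any family of stationary processes over a finite alphabet, and let $\hat\theta_s$ be any function of the first $s$ observations. Then the values $\theta$ such that

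$$\liminf_{s\to\infty}\ \mu_\theta\big(|\hat\theta_s-\theta|\le2^{-D(s)}\big)>0$$

form a set of Hausdorff dimension zero.

(b) Suppose that $D$ is admissible. Then there is a $C^\infty$ family of Hamiltonian systems with three degrees of freedom and a common compact regular energy surface, together with an instrument of fixed precision and a polynomial-time estimator, with the following property. For every $\theta\in[0,1]$ and almost every initial state, $|\hat\theta_s-\theta|\le2^{-D(s)}$ for all large $s$. The constant $\theta$ enters through the symplectic form, as the strength of a magnetic field does.

(c) If $D(s)=\lfloor s^\gamma\rfloor$ with $0<\gamma<1$, then the family in (b) can be chosen real-analytic.

We also prove (Theorem 6.2) that sharper instruments do not remove the limit for smooth laws. The theorem concerns maps with bounded first and second derivatives and an invariant probability measure. For such maps, the digits guaranteed *beyond those of the instrument* obey the harmonic limit at every value of the constant. In particular, the exponential gain suggested by Wisdom fails almost surely, with no assumption of hyperbolicity or ergodicity.

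The article is organised as follows: Section 2 defines the scientists; Section 3 proves the harmonic limit; Section 4 builds the Hamiltonian systems; Section 5 proves Theorem 1.1 and compares observation with advice; Section 6 deals with precision; Section 7 concludes.

## 2 Empirical science without advice

### 2.1 Worlds and records

**DEFINITION 2.1 (World)**
A *world* is a sequence $X\in\Gamma^{\mathbb N}$, where $\Gamma$ is a finite alphabet. Its *record* of length $s$ at date $i$ is $X[i,s]=X(i)\cdots X(i+s-1)$. A *stationary process* is a shift-invariant probability measure on $\Gamma^{\mathbb N}$.

Noise is allowed in a stationary process, as long as each reading is written down with a fixed number of digits.

For a flow on a compact manifold, an *instrument of fixed precision* is a finite open cover $(O_a)_{a\in\Gamma}$. Readings are taken at times $0,\eta,2\eta,\dots$, for a fixed $\eta>0$. A reading is *any* $a$ such that the current state lies in $O_a$. Our positive results hold for every such choice of readings. On an energy surface, 'almost every' refers to the Liouville measure.

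**PROPOSITION 2.2**
For every world there is a stationary process $\mu$ such that, for every $s$ and every $U\subseteq\Gamma^s$, the $\mu$-probability of $U$ is at least the lower density of $\{i:X[i,s]\in U\}$.

PROOF. By a diagonal argument, choose $N_j\to\infty$ so that the frequency of each word among the dates $i<N_j$ converges. The limits are consistent and shift-invariant, and they define $\mu$. ■

### 2.2 Scientists

All our scientists are partial computable functions whose outputs are programmes. We recall the notion of [6] for a single function.

**DEFINITION 2.3 (Predictive scientist, Costa [6])**
We write $\psi\in PRED_\pi$ if there are a scientist $\mathcal S$ and a sequence $\beta\in\{0,1\}^{\mathbb N}$ such that $\mathcal S(\psi[\pi(t)],\beta[\pi(t)])$ predicts $\psi[t]$ for all large $t$.

Advice is always read from a privileged first date. We now remove that privilege.

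**DEFINITION 2.4 (Empirical scientist)**
We write $\psi\in EMP_\pi$ if there are a world $X$, a scientist $\mathcal S$ and a number $p>0$ such that, for all large $t$, the set

$$\{i:\ \mathcal S(X[i,\pi(t)])\text{ predicts }\psi[t]\}$$

has lower density at least $p$.

This is the only uniformity of Nature that Theorem 1.1 assumes.

### 2.3 A note on Kolmogorov complexity

Fix an optimal self-delimiting machine $\mathcal U$, which reads its programme from left to right and halts without reading further. We use Kraft's inequality $\sum_y2^{-K(y)}\le1$, and the fact that neither computable processing nor an extra condition increases complexity by more than a constant. We also use the symmetry of information (see [13]):

$$K(u,y\mid c)\le K(y\mid c)+K(u\mid c,y)+O(1),\tag{1}$$

$$K(u,y\mid c)\ge K(y\mid c)+K(u\mid c,y)-2\log(K(y\mid c)+1)-O(1).\tag{2}$$

All these facts hold relative to any oracle.

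For $s\le s'$ we have $K(\psi[T_\pi(s)])\le K(\psi[T_\pi(s')])+O(\log(s+2))$. Hence condition (b) of Theorem 1.1 is equivalent to

$$\sum_k2^{-k}K(\psi[T_\pi(2^k)])<\infty.\tag{3}$$

## 3 The harmonic limit

A finding that can be extracted from many records of length $s$ must be repeated about once every $s$ steps. Independent findings therefore compete for the same readings.

For messages that must be recovered from every sufficiently long reception, this idea is known from priority encoding [1] and from the optimality of harmonic broadcasting [10]. The telescoping below adapts the entropy argument of priority encoding to individual objects and to partial success. A series of the same shape occurs in Rumyantsev's construction of sequences with complex substrings [15].

**PROPOSITION 3.1 (Reproducible findings)**
Let $\mu$ be a stationary process and let $\Phi$ be partial computable. Let $y_0,y_1,\dots$ be finite objects, and put $c_k=(y_0,\dots,y_{k-1})$. If

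$$\liminf_k\ \mu\big(\Phi(X[0,2^k],c_k)=y_k\big)>0,$$

then $\sum_k2^{-k}K(y_k)<\infty$. The same holds relative to any oracle.

PROOF. Let $p_k$ be the displayed probability, and put

$$\kappa_k=K(y_k\mid c_k),\qquad h_k=2^{-k}\,\mathbb E_\mu K(X[0,2^k]\mid c_k).$$

Every word $u$ satisfies $K(u\mid c_{k+1})\le K(u\mid c_k)+O(1)$. If $\Phi(u,c_k)=y_k$, then $K(u,y_k\mid c_k)\le K(u\mid c_k)+O(1)$, and (2) gives the stronger bound

$$K(u\mid c_{k+1})\le K(u\mid c_k)-\kappa_k/2+O(1).$$

A record of length $2^{k+1}$ consists of two halves with the same distribution. Describing the halves separately, we obtain

$$h_{k+1}\le2^{-k}\,\mathbb E_\mu K(X[0,2^k]\mid c_{k+1})+O(2^{-k})\le h_k-2^{-k-1}p_k\kappa_k+O(2^{-k}).$$

Since $h_0$ is finite and $h_k\ge0$, the series $\sum2^{-k}p_k\kappa_k$ converges. By the hypothesis, so does $\sum2^{-k}\kappa_k$. Finally, (1) gives $K(y_k)\le\sum_{j\le k}\kappa_j+O(k+1)$, and therefore

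$$\sum_k2^{-k}K(y_k)\le2\sum_j2^{-j}\kappa_j+O(1).\qquad■$$

PROOF OF THEOREM 1.2(a). Put $D_k=D(2^k)$. For a word $u$ of length $2^k$, let $\Phi(u)=\lfloor2^{D_k}\hat\theta_{2^k}(u)\rfloor$. Choose an oracle $Z$ that computes $\Phi$.

Let $\theta$ belong to the set in question. When the estimate is successful, $\Phi$ takes one of three values. Hence, for all large $k$, some value $y_k$ has $\mu_\theta$-probability bounded below and satisfies $\theta\in I(y_k,k)$, where

$$I(y,k)=[(y-1)2^{-D_k},\,(y+2)2^{-D_k}].$$

By Proposition 3.1, $\sum2^{-k}K^Z(y_k,k)$ converges, while $\sum2^{-k}D_k$ diverges. Thus, for every $\gamma>0$, the point $\theta$ lies in $I(y,k)$ for infinitely many pairs with $K^Z(y,k)\le\gamma D_k$. This collection of pairs does not depend on $\theta$. Summing over it,

$$\sum|I(y,k)|^\gamma\le3^\gamma\sum2^{-K^Z(y,k)}\le3^\gamma.$$

The set in question therefore has $\gamma$-dimensional Hausdorff measure zero, for every $\gamma>0$. ■

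## 4 A Hamiltonian world

Our system works in rounds. In each round a torus is stretched for a time $\tau$, translated by $\theta$ times a lattice vector, and unstretched. The net effect is a translation by $\theta$ times an integer vector of exponential length, which reveals about $\tau$ digits of $\theta$. The harmonic limit will reappear as the finiteness of the volume of phase space.

Alternating contraction and expansion is a known obstruction to shadowing [9, 17]. We also borrow the mirror device of Wilson's plugs [18], used for volume-preserving flows by Kuperberg [12]. The slow passage near degenerate equilibria is as in Kochergin's flows on the torus.

### 4.1 Pieces

A *piece* is a compact 3-manifold with a nowhere zero vector field $Y$, transverse to the boundary, and a nowhere zero closed 2-form $\omega$ with $\iota_Y\omega=0$. The volume form defined by $\iota_Y\mathrm{vol}=\omega$ is then invariant under the flow.

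An exit component can be glued to an entrance component by any diffeomorphism that preserves the restriction of $\omega$. Indeed, use as coordinates the boundary point and the time $t$ of flow from it. On both sides, $Y=\partial_t$ and $\omega$ is the pull-back of its restriction to the boundary. The result is thus again a piece, and it is real-analytic if the data are.

Let $Q$ be a compact surface with an area form $\Omega$ and a closed 1-form $\nu$ whose restriction to $\partial Q$ has no zeros. Define $Y_Q$ by $\iota_{Y_Q}\Omega=\nu$. Then $Q\times\mathbb T$, with circle coordinate $c$, is a piece for

$$Y=Y_Q+\partial_c,\qquad\omega=\Omega+\nu\wedge dc.\tag{4}$$

We use this construction twice.

**The delay.** Let $H_0:\mathbb R\to\mathbb R$ be smooth and strictly increasing, with countably many critical points, $H_0(0)=0$ and $H_0(u+1)=H_0(u)+1$. Let $\chi:[-1,1]\to[0,1]$ be smooth, with $\chi(\pm1)=0$. Both functions will be chosen in Section 4.4. Put

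$$H(\xi,u)=(1-\chi(\xi))\,u+\chi(\xi)H_0(u).$$

Apply (4) to $[-1,1]\times\mathbb T$, with $\Omega=d\xi\wedge du$, $\nu=dH$, and circle coordinate $y$. The equations of motion are

$$\dot\xi=H_u,\qquad\dot u=-H_\xi,\qquad\dot y=1.$$

The quantity $x=H\bmod1$ is conserved, and $\omega$ restricts to $dx\wedge dy$ on both boundary tori. Each level of $H$ is a graph over $[-1,1]$. Except on countably many levels, $H_u>0$ throughout, and the level is crossed in the finite time

$$\tau(x)=\int_{H=x}\frac{d\xi}{H_u}.$$

During the crossing, $y$ advances by $\tau(x)$.

**The fork.** Let $Q=\{\zeta\in\mathbb C:\frac12\le|\zeta^2-1|\le2\}$. This is a disc with two holes. Let $\nu$ be the multiple of $d\arg(\zeta^2-1)$ that restricts to $-dy$ on the outer boundary, for a coordinate $y\in\mathbb T$ on that boundary. Let $\Omega$ be the Euclidean area form, with the sign for which $Y_Q$ is a negative multiple of the gradient of $\log|\zeta^2-1|$. Apply (4) with circle coordinate $x$. On the entrance torus, $\omega$ again restricts to $dx\wedge dy$.

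The only zero of $Y_Q$ is $\zeta=0$. Apart from this point and its separatrices, every orbit enters through the outer boundary and leaves through one of the two inner boundaries. Along an orbit, $\zeta^2=1+re^{ia}$ with $a$ constant. Its length is therefore at most

$$\int_{1/2}^2\frac{dr}{2\sqrt{|1-r|}}<\infty.\tag{5}$$

**The assembly.** Glue the exit of the delay to the entrance of the fork, matching $(x,y)$, and call the result $W$. It has one entrance torus $\mathbb T_0$ and two exit tori $\mathbb T_1,\mathbb T_2$. To each exit attach a *collar* $[0,1]\times\mathbb T_i$, with $Y=\partial_\xi$ along the first factor and $\omega$ pulled back from $\mathbb T_i$.

Let $\overline W$ be a copy of $W$ with the same $\omega$ and with $Y$ reversed. Attach it to the two collars by the identity. Finally, glue its exit to $\mathbb T_0$ by

$$(x,y)\mapsto(x+\varphi,\,y),\qquad\varphi=(\sqrt5-1)/2.\tag{6}$$

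We obtain a closed 3-manifold $B$. A *round* is a segment of orbit between consecutive visits to $\mathbb T_0$. Since an orbit retraces in $\overline W$ its path through $W$, the return map to $\mathbb T_0$ is (6) wherever it is defined.

**PROPOSITION 4.1 (Recurrence)**
For almost every point of $B$ there is a constant $C$ such that, for every $k\ge0$, the orbit completes before time $C2^k$ a round with $2^{-k-1}<x<2^{-k}$.

PROOF. In each of the constituent pieces, the points that never leave form a null set. The maps sending a point to its exit point are submersions, and the maps from entrance to exit preserve $\omega$. Hence the return map is defined almost everywhere, and almost every point of $B$ first reaches $\mathbb T_0$ inside any prescribed set of full area.

The integral of the return time over $\mathbb T_0$ is at most the volume of $B$. By Birkhoff's ergodic theorem, almost every orbit completes $N$ rounds in time $O(N)$.

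Take $N=2^{k+4}$ and a Fibonacci number $q\in(N/2,N]$. We have $|\varphi-p/q|<q^{-2}$ for some $p$ prime to $q$. Thus the points $x+j\varphi$, for $0\le j<q$, lie within $1/q$ of $q$ equally spaced points, one near each. They meet every open interval of length greater than $3/q$, and $3/q<2^{-k-1}$. ■

### 4.2 The system

The fundamental group of the disc with two holes is free. Hence it carries a flat $\mathbb R^2$-bundle $V$, with a parallel lattice $V_{\mathbb Z}$, whose holonomies around the two holes and the outer boundary are

$$U_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad A=U_1U_2=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Pull $V$ back to the fork and to the collars. On the delay, pull it back from the $y$-circle. On $\overline W$, use a copy of the bundle over $W$. Since (6) preserves $y$, these bundles fit together into a flat bundle $V$ over $B$. Let

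$$M=V/V_{\mathbb Z}.$$

This is a closed 5-manifold, fibred over $B$ by 2-tori.

Each $U_i$ fixes a non-zero integer vector. Hence $V_{\mathbb Z}$ has a non-zero parallel section $e_i$ over the $i$th collar. Fix a smooth increasing bijection $\mathrm{step}:[0,1]\to[0,1]$, with derivative in $(0,2]$ in the interior and with all derivatives zero at both ends. Define a smooth section $f:B\to M$ by $f=\mathrm{step}(\xi)\,e_i\bmod V_{\mathbb Z}$ on the collars, and $f=0$ elsewhere.

Locally, choose a parallel oriented basis of the lattice. Lift the fibre coordinate $z$ and the section $f$ to $\mathbb R^2$, and put $w=z-\theta f$. A change of these choices has the form

$$z'=Gz+m,\qquad f'=Gf+v,\qquad w'=Gw+m-\theta v,\tag{7}$$

with locally constant $G\in SL_2(\mathbb Z)$ and $m,v\in\mathbb Z^2$. Two objects are therefore defined on all of $M$: the lift $Y_\theta$ of $Y$ along which $w$ is constant, and the closed form

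$$\omega_\theta=\omega+dw_1\wedge dw_2.$$

The new equation of motion is simply $\dot z=\theta\dot f$.

**PROPOSITION 4.2**
For $\theta\in[0,1]$, the flow of $Y_\theta$ is the flow of a Hamiltonian system with three degrees of freedom on the regular energy surface $M$. Its Liouville measure does not depend on $\theta$.

PROOF. The form $\omega_\theta$ has rank 4, and its kernel is spanned by $Y_\theta$. Choose a 1-form $\lambda$ on $B$ with $\lambda(Y)=1$. On $M\times\mathbb R$, with last coordinate $h$, consider the closed form $\omega_\theta-d(h\lambda)$. At $h=0$ its cube is $-3\,dh\wedge\lambda\wedge\omega_\theta^2\ne0$. It is thus symplectic for small $|h|$, uniformly in $\theta$.

At $h=0$, its contraction with $Y_\theta$ is $dh$. So $Y_\theta$ is the Hamiltonian field of $h$ on that level. The Liouville measure is proportional to $\lambda\wedge\omega_\theta^2=2\,\mathrm{vol}\wedge dz_1\wedge dz_2$. ■

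### 4.3 The instrument

Fix a Riemannian metric on $M$ and a norm on $V$. Cover $M$ by finitely many balls $O_a$, so small that the concentric balls of up to three times the radius are strongly convex. Let $O_a^+$ be the ball of twice the radius.

On each $O_a^+$, choose a basis and lifts $z^a,f^a$ as above. The intersections $O_a^+\cap O_{a'}^+$ are connected, so the integer data $(G,m,v)$ in (7) depend only on $(a,a')$. Let $R$ be an integer bound for all the quantities $|z^a|_\infty+|f^a|_\infty$.

Choose the sampling interval $\eta$ so that, for every $\theta\in[0,1]$, an orbit starting in $O_a$ stays in $O_a^+$ for time $\eta$. Given readings $a_0,\dots,a_{s-1}$, let $w_k$ be the value of $z^{a_k}-\theta f^{a_k}$ at time $k\eta$. Since $w$ is constant along the flow, (7) gives

$$w_{k+1}=G_kw_k+m_k-\theta v_k,\qquad|w_k|_\infty\le R,\tag{8}$$

where $(G_k,m_k,v_k)$ is determined by $(a_k,a_{k+1})$.

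We say that $\theta'\in[0,1]$ *fits* the record if (8), with $\theta'$ in place of $\theta$, has a real solution $(w'_k)$. This is a linear programme in $(\theta',w'_0,\dots,w'_{s-1})$ with bounded integer coefficients, and the true value fits. Hence a rational value $\hat\theta_s$ that fits can be found in polynomial time. On words that no value fits, we put $\hat\theta_s=0$.

**PROPOSITION 4.3 (What one round reveals)**
There is a constant $C_0$ with the following property. If the time covered by a record contains a complete round at level $x$, then every $\theta'$ that fits the record satisfies

$$|\theta-\theta'|\le C_0\,2^{-\tau(x)}.$$

PROOF. Put $\delta=\theta-\theta'$. For $k\eta\le t\le(k+1)\eta$, define, in the basis attached to $a_k$,

$$\Delta(t)=w_k-w'_k+\delta f^{a_k}(t).$$

By (7) and (8), at time $(k+1)\eta$ we have

$$w_{k+1}-w'_{k+1}+\delta f^{a_{k+1}}=G_k\big(w_k-w'_k+\delta f^{a_k}\big).$$

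So $\Delta$ is a continuous section of $V$ along the orbit. Its norm is bounded by a constant that depends only on the charts. It is parallel outside the collars, and it increases by $\delta e_i$ across the $i$th collar.

Let $\Pi$ be the parallel transport along the part of the round that lies in $W$. The transport along the part in $\overline W$ is $\Pi^{-1}$. Identifying the two copies of the entrance fibre, we get

$$\Delta_{\rm end}-\Delta_{\rm start}=\delta\,\Pi^{-1}e_i.$$

It remains to prove that $\|\Pi^{-1}e_i\|\ge c\,2^{\tau(x)}$ for some constant $c>0$.

By (5), the transport back through the fork has bounded norm. Trivialise $V$ over $y\in[0,1)$ by a parallel basis of the lattice. Then $e_i$ arrives at the exit of the delay as one of finitely many non-zero integer vectors. The transport back through the delay multiplies this vector by $A^j$, with $|j|\ge\tau(x)-1$.

The eigenlines of $A$ have irrational slopes, so each of the finitely many vectors has non-zero components along both. The larger eigenvalue of $A$, and of $A^{-1}$, is $(3+\sqrt5)/2>2$. The lower bound follows. ■

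### 4.4 The schedule

PROOF OF THEOREM 1.2(b). The numbers $a_k=2^{-k}D(2^{k+1})+(k+1)^{-2}$ are summable. Choose summable $b_k\ge a_k$ with $b_k/a_k\to\infty$, and put

$$l_k=c\sum_{i\ge0}2^{-i}b_{k+i},$$

where $c>0$ is chosen so that $\sum_{k\ge0}l_k=1$.

Cut $(0,1]$, from right to left, into intervals $J_0,J_1,\dots$ of lengths $l_0,l_1,\dots$. Let $H_0$ rise from $2^{-k-1}$ to $2^{-k}$ on $J_k$ as an affine copy of the function step. Its $r$th derivative there is $O(2^{-k}l_k^{-r})$. This tends to zero with $k$, because $l_k\ge c(k+1)^{-2}$. Thus $H_0$ extends to a smooth function of the kind required in Section 4.1.

Take $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ near $\pm1$. Since $H_0'\le2^{-k}/l_k$ on $J_k$, we have

$$\tau(x)\ge2^kl_k\qquad\text{for }2^{-k-1}<x<2^{-k}.$$

Consider an initial state whose projection to $B$ satisfies Proposition 4.1. There is an integer $j\ge0$ such that, whenever $n\ge j$ and $2^n\le s<2^{n+1}$, the first $s$ readings cover a complete round with $2^{j-n-1}<x<2^{j-n}$. For this round,

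$$\tau(x)\ge2^{n-j}l_{n-j}\ge c\,4^{-j}\,2^nb_n\ge c\,4^{-j}\,\frac{b_n}{a_n}\Big(D(s)+\frac{2^n}{(n+1)^2}\Big).$$

For large $n$, this exceeds $D(s)+\log C_0$. Proposition 4.3 completes the proof. ■

In this proof $H=u$ near the boundary of the delay, whatever $D$ is. Hence the manifold $M$, the cover and the estimator do not depend on $D$. Only the dynamics and the sampling interval do.

PROOF OF THEOREM 1.2(c). Choose $m$ with $(2m-1)/(2m+1)>\gamma$. Take $\chi=1-\xi^{2m}$. Let $H_0'$ be analytic, of period 1 and mean 1, and positive except for zeros of order $2m$ at the integers.

For small $x>0$, put $r=x^{1/(2m+1)}$. On the part of the level $H=x$ where $|\xi|\le r$, we have $0\le H_0(u)\le2x$. Hence $u=O(r)$ and $H_u=O(r^{2m})$ there. It follows that

$$\tau(x)\ge c\,x^{-(2m-1)/(2m+1)}.\tag{9}$$

Now $B$, $M$, $Y$ and $\omega$ are analytic, but $f$ is not. Every closed real-analytic manifold embeds analytically in a Euclidean space [11]. This provides an analytic metric, and hence an analytic $\lambda$. Polynomial approximation, followed by nearest-point projection, also provides an analytic map $g:B\to M$ that is $C^1$-close to $f$.

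If $\mathrm{pr}:M\to B$ is the projection, then $\mathrm{pr}\circ g$ is an analytic diffeomorphism. So $\tilde f=g\circ(\mathrm{pr}\circ g)^{-1}$ is an analytic section close to $f$, and $\tilde f=f+f_1$ for some smooth section $f_1$ of $V$.

Build the system and the instrument from $\tilde f$. Proposition 4.3 remains valid: its proof applies to the bounded section $\Delta-\delta f_1$. By Proposition 4.1, almost surely the first $s$ readings cover, for large $s$, a round with $0<x=O(1/s)$. Now use (9). ■

## 5 Characterisation of empirical scientists

PROOF OF THEOREM 1.1. *(a) implies (b).* Let $\mu$ be given by Proposition 2.2. On a word $u$ of length $2^k$, let $\Phi$ run the programme $\mathcal S(u)$ on all inputs below $T_\pi(2^k)$. Since $\pi(T_\pi(2^k))=2^k$, Proposition 3.1 applies with $y_k=\psi[T_\pi(2^k)]$. It gives (3).

*(b) implies (c).* Let $q_k$ be a shortest programme for $\psi[T_\pi(2^k)]$ on $\mathcal U$. Put $\beta=q_0q_1q_2\cdots$ and $n_k=|q_0\cdots q_k|$. By (3),

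$$\sum_k2^{-k}n_k=2\sum_k2^{-k}|q_k|<\infty.\tag{10}$$

Hence the rate defined by $D(0)=0$ and $D(s)=2n_{\lceil\log s\rceil}+2$ is admissible. Apply Theorem 1.2(b) to this rate, at the value

$$\theta=\sum_{i\ge0}(1+\beta(i))\,4^{-i-1}.$$

The tail of this series after $n$ terms lies between $\frac13 4^{-n}$ and $\frac23 4^{-n}$. Thus every number within $4^{-n-1}$ of $\theta$ has the same first $n$ digits in base 4. For almost every initial state and all large $s$, the estimate $\hat\theta_s$ therefore displays $q_0,\dots,q_k$, where $k=\lceil\log s\rceil$.

The scientist of Figure 1 then predicts $\psi[T_\pi(2^k)]$, which includes $\psi[t]$ when $s=\pi(t)$. This scientist runs in polynomial time and depends on neither $\psi$ nor $\pi$.

```
Function S(a : record) : N;
Begin
   k := ceiling(log |a|);
   r := the rational estimate computed from a;      % Section 4.3
   Return the code of the programme
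      "On input i: subtract 1 from the base 4 digits of r;
       run U on this stream k+1 times in succession;
       return entry i of the last output"
End
```

FIGURE 1. The empirical scientist. It writes the programme without running it.

*(c) implies (a).* Let the reading of a state be the first member of the cover that contains it. Let $E_n$ be the Borel set of initial states from which the scientist succeeds for all $t\ge n$. These sets increase to a set of full measure. Apply Birkhoff's theorem to the time-$\eta$ map. For almost every orbit, the frequency of visits to $E_n$ exists for every $n$ and tends to 1 with $n$. The readings of any such orbit form the required world. ■

Two features of Definition 2.4 turn out to be immaterial. The last paragraph shows that $p$ can be taken arbitrarily close to 1. Moreover, if $\pi(t)\le t/2$ for large $t$, then nothing is gained by also handing $\psi[\pi(t)]$ to the scientist, as in Definition 2.3. Indeed, $\psi[2^k]$ is then a prefix of $y_{k-1}$ for large $k$, and Proposition 3.1 lets $\Phi$ consult $y_{k-1}$.

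We can now state exactly what advice costs in observations.

**PROPOSITION 5.1 (Advice and observation)**
For every timescale $\pi$, we have $EMP_\pi\subsetneq PRED_\pi$. Let $\rho$ be a timescale with $\rho(t)<t$ for large $t$, and let $t_n$ be the least $t$ with $\rho(t)=n$. Then

$$PRED_\rho\subseteq EMP_\pi\quad\Longleftrightarrow\quad\sum_{n\ge1}\frac1{\pi(t_n)+1}<\infty.$$

PROOF. If $\psi\in EMP_\pi$, then $n_k=o(2^k)$ by (10). So, for large $s$, the advice $\beta[s]$ contains $q_0,\dots,q_{\lceil\log s\rceil}$. This shows that $\psi\in PRED_\pi$.

The number $\rho(T_\pi(s))$ counts the $n\ge1$ with $\pi(t_n)\le s$. Hence the displayed series converges exactly when the rate $\rho\circ T_\pi$ is admissible.

Let $\psi\in PRED_\rho$, with advice $\beta$. For large $t$, the sequence $\psi[t]$ is computed from $t$, the shorter sequence $\psi[\rho(t)]$, and $\beta[\rho(t)]$. By iteration, as in [6, Section 5], it is computed from $t$, $\beta[\rho(t)]$ and a fixed finite table. Thus

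$$K(\psi[T_\pi(s)])\le2\rho(T_\pi(s))+O(\log(s+2)).$$

If the series converges, Theorem 1.1 gives $\psi\in EMP_\pi$.

Conversely, take a Martin-Löf random $\beta$, so that $K(\beta[n])\ge n-O(1)$. Let $\psi(t)$ be the code of $\beta[\rho(t+1)]$. Then $\psi\in PRED_\rho$ and $K(\psi[t])\ge\rho(t)-O(1)$. If the series diverges, then $\psi\notin EMP_\pi$. This direction holds for every timescale $\rho$. For $\rho=\pi$ the series is harmonic, so the first inclusion is strict. ■

In particular, $PRED_\rho\subseteq EMP_\pi$ whenever $\rho=O(\log\pi)$. The hierarchy of [6] therefore survives the removal of advice, at the price of at most one iteration of the logarithm.

**PROPOSITION 5.2 (Recursively enumerable sets)**
The characteristic functions of all recursively enumerable sets belong to $EMP_\pi$ if and only if $\sum_n1/(\pi(2^n)+1)<\infty$.

PROOF. By Bārzdiņš' lemma [2, 13], all these functions satisfy $K(\psi[t])=O(\log t)$, and one of them satisfies $K(\psi[t])\ge\log t-O(1)$. By Theorem 1.1, the condition is therefore the admissibility of $\rho\circ T_\pi$, where $\rho(t)=\lceil\log(t+1)\rceil$. This timescale increases exactly at the powers of 2. ■

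Thus a timescale of order $\log t\,(\log\log t)^{1+\epsilon}$ suffices for these sets, and one of order $\log t\,\log\log t$ does not.

## 6 The role of precision

So far the instrument has been fixed. We now let 'Gauss' observe a smooth law with any precision $\varepsilon$, and we count the digits of the constant that he obtains beyond the $\log(1/\varepsilon)$ digits of each reading. This is the inverse problem raised in [6, Section 7.2] and studied in [4, 14, 16].

Let $F:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be $C^2$, and fix $\theta$. We assume that $D_xF$, $D_x^2F$ and $\partial_\theta F$ have norms at most $\Lambda$ on $\mathbb R^d\times[\theta-1,\theta+1]$, where $\Lambda\ge1$. Let $\mu$ be any Borel probability measure invariant under $F(\cdot,\theta)$.

For an initial state $x=x_0$, put $x_{k+1}=F(x_k,\theta)$ and $A_k=D_xF(x_k,\theta)$. Define

$$L_s(x):(\mathbb R^d)^{s+1}\to(\mathbb R^d)^s,\qquad(L_sw)_k=w_{k+1}-A_kw_k\quad(0\le k<s).$$

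All norms are Euclidean. This operator is onto. Let $\sigma_s(x)=\min_{\|v\|=1}\|L_s^*v\|$ be its least singular value. Then $0<\sigma_s\le1+\Lambda$, and $\sigma_s$ is non-increasing in $s$.

The use of this operator for shadowing is standard [5]. The next proof counts its small singular values by means of a determinant, in the manner of Craig and Simon [7].

**PROPOSITION 6.1 (The harmonic limit for orbits)**
For all positive integers $s_1,s_2,\dots$,

$$\sum_{n\ge1}\frac{\mu(\sigma_{s_n}\le2^{-n})}{s_n+1}\le d\log(1+\Lambda).$$

PROOF. Fix a large $S$. Deleting the first block column of $L_S(x)$ leaves a triangular matrix with unit diagonal. By the Cauchy–Binet formula, $\det L_SL_S^*\ge1$. So the $dS$ singular values $\varsigma_i$ of $L_S$ have product at least 1, and each is at most $1+\Lambda$. If $N_n(x)$ of them are at most $2^{-n}$, then

$$\sum_{n\ge1}N_n(x)\le\sum_i\log^+\frac1{\varsigma_i}\le\sum_i\log^+\varsigma_i\le dS\log(1+\Lambda).$$

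For a given $n$, consider the $\lfloor S/(s_n+1)\rfloor$ windows of $s_n$ block rows that start at $j=0,\ s_n+1,\ 2(s_n+1),\dots$. Whenever $\sigma_{s_n}(x_j)\le2^{-n}$, there is a unit vector $v_j$, supported in that window, with $\|L_S^*v_j\|\le2^{-n}$.

The vectors $v_j$ have disjoint supports, and so do their images under $L_S^*$. By the min–max principle, $N_n(x)$ is at least the number of such windows. By invariance, the mean of that number is

$$\lfloor S/(s_n+1)\rfloor\ \mu(\sigma_{s_n}\le2^{-n}).$$

Sum over any finite set of values of $n$, divide by $S$, and let $S\to\infty$. ■

Put

$$g_s(x)=\log\frac{4\Lambda^2\sqrt s}{\sigma_s(x)^2}\ \ge0.$$

This quantity does not depend on the precision. Parts (a) and (b) below show that it bounds the digits gained, in two usual senses.

**THEOREM 6.2 (Orbit determination at any precision)**
Under the assumptions of this section, the following hold.

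(a) If $0<\varepsilon\le1$ and $|\theta'-\theta|\le\varepsilon2^{-g_s(x)}$, then some orbit of $F(\cdot,\theta')$ stays within $\varepsilon$ of $x_0,\dots,x_s$. Hence readings with errors up to $\varepsilon$ cannot be guaranteed to exclude $\theta'$.

(b) Suppose that the initial state and $\theta$ are fitted by least squares to observations of $x_0,\dots,x_s$ with standard deviation $\varepsilon$. Then the formal standard deviation of $\theta$, evaluated on the true orbit, is at least $\varepsilon2^{-g_s(x)}$.

(c) If $D$ is a rate and $\liminf_s\mu(g_s\ge D(s))>0$, then $D$ is admissible.

(d) For $\mu$-almost every $x$, we have $g_s(x)=o(s)$.

PROOF. Write $\sigma=\sigma_s(x)$, and let $L^+$ be a right inverse of $L_s$ of norm $1/\sigma$.

(a) Put $\mathcal R(w)_k=F(x_k+w_k,\theta')-x_{k+1}-A_kw_k$ and $r=\varepsilon\sigma/(2\Lambda)$. Note that $r\le\varepsilon$. For $\|w\|\le r$, Taylor's formula gives

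$$\|\mathcal R(w)\|\le\Lambda\sqrt s\,|\theta'-\theta|+\Lambda r^2\le\frac{\varepsilon\sigma^2}{2\Lambda}=\sigma r.$$

So $L^+\mathcal R$ maps the ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point $w$. The equation $L_sw=\mathcal R(w)$ says that $(x_k+w_k)$ is an orbit of $F(\cdot,\theta')$.

(b) Let $b_k=\partial_\theta F(x_k,\theta)$. The normal matrix is the matrix of the quadratic form $(w_0,\delta)\mapsto\varepsilon^{-2}\|w\|^2$, where $L_sw=\delta b$. The formal variance of $\theta$ is the reciprocal of the minimum of this form at $\delta=1$, and is infinite if that minimum is zero. The minimum is at most $\varepsilon^{-2}\|L^+b\|^2\le\Lambda^2s/(\varepsilon\sigma)^2$. Hence the standard deviation is at least $\varepsilon\sigma/(\Lambda\sqrt s)$, which is at least $\varepsilon2^{-g_s}$.

(c) Put $m_k=\max\{0,\lfloor(D(2^k)-k/2-\log4\Lambda^2)/2\rfloor\}$. There are $p>0$ and $k_0$ such that $\mu(\sigma_{2^k}\le2^{-n})\ge p$ whenever $k\ge k_0$ and $1\le n\le m_k$.

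Let $k(n)$ be the least $k\ge k_0$ with $m_k\ge n$, if there is one. Proposition 6.1, with $s_n=2^{k(n)}$, shows that $\sum2^{-k(n)}$ converges, the sum being over those $n$. Therefore

$$\sum_{k\ge k_0}2^{-k}m_k=\sum_{n\ge1}\ \sum_{k\ge k_0,\ m_k\ge n}2^{-k}\le2\sum_n2^{-k(n)}<\infty.$$

Since $D(2^k)\le2m_k+O(k+1)$, the rate $D$ is admissible.

(d) Fix $j$, and take $s_n=2^{k+j}$ for $2^{k-1}<n\le2^k$. Each such block of values of $n$ has $\sum1/(s_n+1)\ge2^{-j-2}$. Proposition 6.1 thus gives

$$\sum_k\mu\big(\sigma_{2^{k+j}}\le2^{-2^k}\big)<\infty.$$

By the Borel–Cantelli lemma and the monotonicity of $\sigma_s$, almost surely $\limsup s^{-1}\log(1/\sigma_s)\le2^{1-j}$. Now let $j\to\infty$. ■

Smooth families on closed manifolds are included. Embed the manifold in $\mathbb R^d$, compose with the nearest-point projection, and cut off away from the manifold. For $\Lambda$ large enough, the orbit in (a) lies on the manifold from its second point on, and its first point can be replaced by its projection.

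Part (c) is sharp. Consider the time-$\eta$ maps of Theorem 1.2(b), with a fixed $\varepsilon$ that is small compared with a Lebesgue number of the cover. Two orbits that stay within $\varepsilon$ of each other have a common record, which both values of the constant fit. By (a) and Proposition 4.3, we then have $g_s\ge D(s)-O(1)$ for all large $s$, almost surely.

## 7 Conclusions

### 7.1 What uniformity costs

A record of length $s$ can hold a number of bits proportional to $s$, and advice may use all of them. Reproducible knowledge grows more slowly, because each finding has to be repeated for the observers who arrive later. Theorem 1.1 measures this cost exactly. It also shows that smoothness, compactness and Hamilton's equations add no further cost, provided that we are free to choose the system.

Neither of the rates recalled in Section 1.1 is therefore the general limit for passive observation. The exponential gain of [19] almost never occurs under the assumptions of Section 6. On the other hand, the logarithmic number of digits met in [3, 16] is exceeded, by any power $s^\gamma$ with $\gamma<1$, even in real-analytic Hamiltonian systems.

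### 7.2 Future work

Our systems were designed for the purpose, and we do not claim that they occur in the sky. We have not shown that real-analytic systems attain every admissible rate. Nor have we shown that the limit is attained with a fixed symplectic form, or under unbounded errors of observation.

Experiments in which the scientist steers the system need not produce stationary records, and then they lie outside our bounds. It would be interesting to know how little control over Nature is enough to pass the harmonic limit.
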